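\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\YY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mass}{\operatorname{mass}}
\let\epsilon\varepsilon
\let\phi\varphi
\allowdisplaybreaks

\title{How Much Training Does Near-Lossless Token Prediction Need for a Generic Stationary Hidden Markov Source?}
\author{Claude}
\date{Autonomous unpublished manuscript}

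\begin{document}
\maketitle

\begin{abstract}
Transformers can represent near-optimal predictors of hidden Markov data, but finding one is expensive. For $n$ hidden states, $R$ tokens and excess loss $\epsilon$, tabulating the contexts costs $R^{O(\log n/\epsilon)}$, and conditional lower bounds show that this cost is unavoidable in the worst case. We prove that it is far lower for most sources near any given one. Take an arbitrary time-homogeneous source and perturb its parameters once, at random, by an amount $\sigma$. From a single trajectory, a Transformer with excess loss $\epsilon$ can then be trained with time and data
\[
\poly(n,R,1/\sigma,1/\epsilon)\cdot n^{O(\log(1/\epsilon)/\log R)}.
\]
The exponent of $n$ thus falls from $(\log R)/\epsilon$ to $1+\log(1/\epsilon)/\log R$. The result holds for every alphabet, including the binary one, and needs no rank, sparsity, observability or filter stability condition on the source being perturbed. The Transformer has polynomial width and a depth that does not grow with $n$, and it is trained layer by layer by linear programming. The main obstacle is that one perturbation acts at all positions simultaneously, so the data reveal the hidden dynamics only after a noncommutative convolution. We show that this convolution can be inverted stably for every source.
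\end{abstract}

\section{Introduction}\label{sec:intro}

A context of about $(\log n)/\epsilon$ tokens suffices to predict any $n$-state source to within $\epsilon$ nats \cite{sharan18}. How much data and computation does it take to find the predictor?

Akman, Feldman Starosta, Saldi and Y\"uksel \cite{akman} prove that an optimally trained Transformer predicts such a source with arbitrarily small error. Their construction has one hidden unit per context, their sample bound requires every context to be seen, and their training is an exact dynamic program over a grid of weights. All three costs are at least exponential in the context length. Some cost of this kind is expected to persist, because hidden Markov models can encode noisy parities and planted constraint satisfaction problems \cite{mossel,sharan18}.

Those hard sources depend on exact cancellations among their parameters. We therefore consider \emph{generic} sources in the sense of smoothed analysis \cite{spielman}. An adversary picks any source, its parameters are moved at random by a tiny amount $\sigma$, and the learner sees one trajectory of the result. The perturbation may be so small that it barely changes the law of a context.

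The proof has three parts. First, the law of a window of a generic source determines a small linear space that contains its own derivatives in the parameters. Second, these derivatives carry the hidden dynamics, though summed over all the positions at which the perturbation could act, and we show how to undo the sum. Third, a Newton-type correction removes the errors made in the first two parts, so the window length can be doubled repeatedly. Each doubling adds a bounded number of Transformer layers.

\subsection{Related Works}

\subsubsection*{Prediction with a finite context}
Sharan, Kakade, Liang and Valiant \cite{sharan18} prove the context bound quoted above, which gives a learner with cost $R^{O(\log n/\epsilon)}$. Under a conjecture on planted constraint satisfaction, they show that for large alphabets efficient learners need $R^{\Omega(\log n/\epsilon)}$ observations. The barrier is computational, since polynomially many observations suffice when time is unlimited \cite{han}. The bounds of \cite{akman} control the context length through filter stability.

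\subsubsection*{Learning hidden Markov models}
Spectral methods are efficient when the transition and emission matrices are well conditioned, which requires $R\ge n$ \cite{mossel,hsu}. For $R<n$, generic models are determined by exact window laws of length $O(\log_R n)$ \cite{huang}, but their parameters need not be recoverable from polynomially many samples \cite{sharan17}. Positive results for random emissions assume sparse, well-conditioned transitions with few short cycles \cite{sharan17}.

The closest work is that of Bhaskara, Chen, Perreault and Vijayaraghavan \cite{bhaskara}. They recover the parameters of models with smoothed emissions in polynomial time, provided that the observation dimension is $n^{\Omega(1)}$ and the transitions are sparse and well conditioned. We perturb the joint transition and emission kernel, ask only for a predictor, and need neither restriction. With conditional queries in place of passive data, every hidden Markov model is learnable \cite{kakade,liumoitra}.

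\subsubsection*{What Transformers can represent}
Logarithmic depth suffices to simulate automata \cite{shortcuts} and to approximate hidden Markov models \cite{hu}. These constructions start from the true parameters.

\subsubsection*{Techniques}
Lemma~\ref{lem:pencil} is a quantitative form of the tangent space argument for matrix spaces of bounded rank \cite{flanders}. Lemma~\ref{lem:tangent} follows the description of tangent spaces of tensor trains \cite{holtz}. Error reduction by Richardson iteration comes from space-bounded derandomization \cite{ahmadinejad}. We use barycentric spanners \cite{awerbuch} and sampled $\ell^1$ norms, as Liu and Moitra \cite{liumoitra} do, and well-conditioned $\ell^1$ bases in the spirit of \cite{dasgupta}.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, trains a Transformer with excess loss $\epsilon$ in time
\[
\Big(\frac{nR}{\sigma\epsilon\delta}\Big)^{C}\, n^{C\log(1/\epsilon)/\log R},
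\]
where $\delta$ is the failure probability and $C$ is an absolute constant. The size $\sigma$ of the perturbation enters only through the polynomial factor. There are three consequences.
\begin{itemize}
\item[(i)] For every fixed $\epsilon$, training is polynomial in $n$ and $R$. The worst-case cost is $n^{\Theta(\log R)}$.
\item[(ii)] For binary tokens, the cost $n^{O(1/\epsilon)}$ of tabulation becomes $n^{O(\log(1/\epsilon))}$.
\item[(iii)] If $R$ is at least a fixed positive power of $\min\{n,1/\epsilon\}$, training is polynomial in all parameters.
\end{itemize}
When $R$ is constant and $\epsilon=1/\poly(n)$, the bound is quasi-polynomial, and we do not know whether it can be made polynomial. The constant $C$ is large, and the training procedure is not gradient descent.

The main new tool is Theorem~\ref{thm:inverse}. It is a deterministic inequality that holds for every stationary finite-state source.

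\section{What the Windows of a Generic Source Reveal}\label{sec:source}

Let $\YY$ be an alphabet of $R\ge2$ tokens. An \emph{$n$-state source} is a family of nonnegative $n\times n$ matrices $(T_y)_{y\in\YY}$ whose sum is stochastic, where
\[
T_y(x,x')=\Pr(Y_r=y,\ Z_{r+1}=x'\mid Z_r=x).
\]
A hidden Markov model with kernel $\kappa$ and channel $Q$ is the case $T_y(x,x')=Q(y\mid x)\kappa(x'\mid x)$. Hidden chains of higher order are included by enlarging the state space. For each $x$, the $nR$ numbers $T_y(x,x')$ sum to one. We regard one of them as determined by the others, which we call \emph{free}.

\begin{assumption}\label{ass}
The source is \emph{$\sigma$-smoothed}: its free entries are independent random variables with densities bounded by $1/\sigma$.
\end{assumption}

For example, take any source $T^0$ and any $\sigma\le1/(nR)$. Replace each free entry by $(1-nR\sigma)T^0_y(x,x')$ plus an independent uniform variable on $[0,\sigma]$. The parameters are drawn once and are the same at all times.

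A smoothed source almost surely has a unique stationary law $\pi$. Under it we write
\[
P_r=\Pr(Y_{r+1}\in\cdot\mid Y_{0:r}),\qquad P_r^M=\Pr(Y_{r+1}\in\cdot\mid Y_{r-M+1:r}).
\]
Logarithms are natural, and throughout
\[
\ell:=\lfloor\log_Rn\rfloor+2,\qquad\text{so that } n<R^{\ell-1}\le nR.
\]

\begin{proposition}[\cite{sharan18}]\label{prop:context}
For all $r\ge M$, we have $\EE\,\KL(P_r\,\|\,P_r^M)\le(\log n)/(M+1)$.
\end{proposition}

\subsection{Series and slices}

A \emph{series} is a real function $X$ on finite words. Its restriction to words of length $t$ is $X_t$, and $\|X_t\|$ is the $\ell^1$ norm. Series are multiplied by concatenation,
\[
(XX')(w)=\sum_{w=uv}X(u)X'(v),
\]
and a token is identified with its indicator series. For $0<\lambda<1$, the norm $\|X\|_\lambda:=\sum_t\lambda^t\|X_t\|$ is submultiplicative. An element is \emph{$(\eta,\omega)$-spanned} by a family if it is within $\eta$ of a linear combination of members of the family whose coefficients have absolute sum, or \emph{weight}, at most $\omega$.

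Put $T_w=T_{w_1}\cdots T_{w_t}$ and $\mathbf T=\sum_yT_y\,y$, and define
\[
G:=\sum_wT_w\,w=(I-\mathbf T)^{-1},\qquad A:=\pi G,\qquad B:=G\one,\qquad \mathsf P:=\pi G\one .
\]
Thus $\mathsf P_t$ is the law of a window of length $t$. The entries of $G$, $A$ and $B$ refer to hidden states and cannot be sampled.

A \emph{test of length $j$} is a function $\psi:\YY^j\to[-1,1]$. It defines vectors
\[
v(\psi):=\sum_w\psi(w)\pi T_w,\qquad r(\psi):=\sum_w\psi(w)T_w\one,
\]
with $\|v(\psi)\|_1\le1$ and $\|r(\psi)\|_\infty\le1$. The \emph{slice}
\[
\Gamma^{\psi,\phi}:=v(\psi)\,G\,r(\phi)
\]
is the law of a window, weighted by $\psi$ on the preceding tokens and by $\phi$ on the following ones. If both tests are nonnegative, then $\Gamma_t^{\psi,\phi}$ is a subprobability measure that can be sampled from the data by rejection.

\subsection{Derivatives are spanned by products of slices}

The following is the only place where the randomness of the source is used.

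\begin{proposition}\label{prop:generic}
Suppose Assumption~\ref{ass} holds, and let $H\ge1$ and $\delta\in(0,1)$. There is $W=\poly(n,R,H,1/\sigma,1/\delta)$ such that, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] every $T_y(x,x')$ is at least $1/W$;
\item[(ii)] for all $t\le H$ and $\rho\in(0,1]$, each first and second partial derivative of $\mathsf P_t$ in the free entries is $(\rho,(W/\rho)^5)$-spanned by products of at most seven factors. Each factor is a token or some $\Gamma_s^{\psi,\phi}$, where $s$ and the lengths of $\psi,\phi$ are at most $H$.
\end{itemize}
\end{proposition}

To see what these derivatives contain, fix a token $y_0$. For a row vector $v$ and a column vector $r$, set
\begin{equation}\label{eq:J}
J[y,v]:=y\,(vB)-(v\one)\,y_0\mathsf P,\qquad J'[y,r]:=(Ar)\,y-(\pi r)\,\mathsf Py_0 .
\end{equation}
When $v=v(\psi)$ and $r=r(\phi)$, these series are built from slices, so they can be learned. Let $a_x:=e_x^\top-\pi$ and $b_x:=e_x-\pi_x\one$.

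\begin{lemma}\label{lem:identities}
Let $\|v\|_1\le1$, $\|r\|_\infty\le1$, $J=J[y,v]$ and $J'=J'[y',r]$, and let $x,x'$ be states. There are directions $\Delta,\Delta'$ in parameter space, with entries bounded by $2$, such that
\begin{gather}
\partial_\Delta\mathsf P=(Ab_{x'})\,J,\qquad \partial_{\Delta'}\mathsf P=J'\,(a_xB),\label{eq:first}\\
\partial_\Delta\partial_{\Delta'}\mathsf P=J'\,(a_xGb_{x'})\,J+(Ab_{x'})\,\Theta\,(a_xB),\label{eq:second}
\end{gather}
where $\Theta=\big(y\,v-(v\one)y_0\,\pi\big)G\big(r\,y'-(\pi r)\one\, y_0\big)$.
\end{lemma}

\subsection{Undoing the sum over positions}

The hidden series appear in \eqref{eq:first} and \eqref{eq:second} only after multiplication by $J$ or $J'$. The product $XJ$ is a sum over the position at which the perturbation acts, and the terms of this sum may cancel. Solving for $X$ one length at a time can amplify errors exponentially in the window length. The next theorem limits how much cancellation can occur for all the learnable $J$ at once.

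Let $\cV$ be the set of vectors $\sum_{j\ge0}\lambda^{j/2}v(\psi_j)$, where $\psi_j$ is a test of length $j$. Define $\cV'$ in the same way from the vectors $r(\psi_j)$.

\begin{theorem}\label{thm:inverse}
Consider any $n$-state source with a stationary law $\pi$. Let $0<\lambda<1$ and $K=1/(1-\lambda)$. Every series $X$ with $\|X\|_\lambda<\infty$ satisfies
\[
\|X\|_\lambda\le\Big(\frac{16K^2}{\lambda}\Big)^{\ell}\sup_{y\in\YY,\ v\in\cV}\big\|X\,J[y,v]\big\|_\lambda .
\]
The same bound holds with $J'[y,r]\,X$, $r\in\cV'$, in place of $X\,J[y,v]$.
\end{theorem}

The proof is a dimension count. If every product $XJ$ were small, the space $\{vB\}$ would be nearly closed under $R$ operations that prepend the $R$ tokens. Iterating these operations would produce $R^{\ell-1}>n$ independent elements of an $n$-dimensional space. One iteration costs a factor $O(K^2)$, which depends on neither $n$ nor $\sigma$. In the application, $K=O(1/\epsilon)$.

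\section{A Layerwise Formulation of Training}\label{sec:training}

\subsection{Models and dictionaries}

A \emph{model of length $t$} is a probability distribution on $\YY^t$ whose next-token probabilities we can compute. It can therefore be evaluated and sampled. Products and prefix marginals of models are models. A \emph{dictionary} is a finite set of models. We write $\mass(g)=\sum_wg(w)$ and $g^\pm=\max\{\pm g,0\}$.

Below, an evaluation of a model counts as one step, and randomized procedures may fail with probability $\delta$. Real numerical parameters may be replaced by rational approximations.

\begin{lemma}[Normalization]\label{lem:normalize}
Let $g$ be a linear combination of models of length $t$, with $\|g^-\|\le\eta$ and $|\mass(g)|\le2$, and let $m\ge R$ be an integer. There is an explicit model $q$, whose next-token probabilities are positive multiples of $1/m$, such that
\[
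\|g-\mass(g)\,q\|\le10(t+1)(\eta+R/m).
\]
\end{lemma}

\subsection{Fitting, testing and pruning}

\begin{lemma}[Fitting and testing]\label{lem:fit}
Let $\Phi$ consist of $N$ models of length $t$, and let $\gamma\le1\le\omega$.
\begin{itemize}
\item[(i)] Suppose we can sample a subprobability measure $u$ that is $(\gamma,\omega)$-spanned by $\Phi$. Then we can find a combination of $\Phi$, of weight at most $\omega$, within $81N^2\gamma$ of $u$.
\item[(ii)] Suppose $g_1,\dots,g_p$ are unknown functions that are $(\gamma,\omega)$-spanned by $\Phi$. Then we can find $\lceil12p^2/\delta\rceil+1$ nonnegative tests with the following property, up to an additional failure probability $\delta$. For every test $\psi$, the vector $(\langle\psi,g_i\rangle)_i$ is $(24N^2\gamma,48N^3)$-spanned, in the maximum norm, by the corresponding vectors of these tests.
\end{itemize}
Both procedures take time $\poly(N,p,t,R,\omega,1/\gamma,1/\delta)$.
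\end{lemma}

The next lemma replaces a large dictionary $\Phi$ by one whose size does not depend on $|\Phi|$. Let $\Phi$ consist of models of length at most $H$, and let $\cE$ be another dictionary. Let $J_i',J_i$, for $i\le I$, be explicit combinations of models such that
\begin{equation}\label{eq:stable}
\|X\|_\lambda\le\Lambda\max_i\|J_i'XJ_i\|_\lambda\qquad\text{whenever }\|X\|_\lambda<\infty.
\end{equation}
Call a combination $X$ of $\Phi$, of weight at most $\omega$, \emph{$\beta$-admissible} if $\|X^-\|_\lambda\le\beta$, if $|\mass(X_t)|\le2$ for all $t$, and if every $J_i'XJ_i$ is $(\beta,\omega)$-spanned by $\cE$ in $\|\cdot\|_\lambda$.

\begin{lemma}[Pruning]\label{lem:prune}
Let $d=I|\cE|$. We can compute a dictionary of at most $(H+1)d$ normalized combinations of $\Phi$ by which every $\beta$-admissible series is
\[
\big(80d(\Lambda+H+1)\beta,\ 4d(H+1)\big)\text{-spanned in }\|\cdot\|_\lambda.
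\]
The time is polynomial in $H$, $R$, $1/\beta$, $1/\delta$ and the sizes and weights of the inputs.
\end{lemma}

\subsection{One stage of training}

Fix an accuracy $\alpha$. A dictionary is \emph{good at scale $L$} if every entry of $G$ is $(\alpha,1/\alpha)$-spanned by it in $\|\cdot\|_\lambda$, where $\lambda=\alpha^{1/L}$. The learner will maintain a good dictionary without ever identifying $G$ itself.

\begin{proposition}\label{prop:stage}
There are absolute constants $k$ and $C$, and a size bound $D=\poly(n,R,L_*,1/\delta)$, with the following property. Suppose that the conclusions of Proposition~\ref{prop:generic} hold for $H=kL_*$. Let $\ell\le L\le L_*$ and $K=1/(1-\alpha^{1/L})$, and assume
\begin{equation}\label{eq:alpha}
1/\alpha\ \ge\ (nRL_*W/\delta)^C\,(16K^2)^\ell .
\end{equation}
Given a dictionary of size at most $D$ that is good at scale $L/2$, and independent stationary windows, we can compute in time $\poly(1/\alpha)$, with probability at least $1-\delta$:
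\begin{itemize}
\item[(i)] a dictionary of size at most $D$ that is good at scale $L$;
\item[(ii)] for each $t\le L$, a combination of models within $\alpha$ of $\mathsf P_t$.
\end{itemize}
Each output is a combination, normalized in case (i), of products of at most $6k$ tokens and input models. Its weight is at most $\poly(1/\alpha)$.
\end{proposition}

The accuracy and the size bound are the same before and after the stage. Errors therefore do not accumulate with depth.

\section{Construction of the Transformer}\label{sec:transformer}

We use the layers of \cite{akman}. Tokens are embedded together with their positions, and a layer with one attention head acts by
\[
x^i\mapsto W_W\,\mathrm{ReLU}(W_Ax^i+W_b)+\sum_j\frac{e^{\langle W_Qx^i,W_Kx^j\rangle}}{\sum_{j'}e^{\langle W_Qx^i,W_Kx^{j'}\rangle}}\,W_Vx^j .
\]
The output $\mathsf T(\cdot\mid w)$ is the softmax of a linear image of the vector at the last position.

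\begin{proposition}\label{prop:transformer}
Start from a dictionary of point masses and apply Proposition~\ref{prop:stage} $S$ times. Let $q$ be the normalization, with grid size $m$, of an output of type (ii) of length $M+1$ from the last stage. We can construct in time $\poly(m,1/\alpha)$ a Transformer with $O(S)$ layers and width $\poly(D,m,\log(1/\alpha))$ such that $\mathsf T(\cdot\mid w)=q(\cdot\mid w)$ for all $w\in\YY^M$.
\end{proposition}

\section{Main Results: Performance of Trained Transformers}\label{sec:main}

In this section $\epsilon,\delta\in(0,1/2]$, and $C$ is an absolute constant. The learner knows $n,R,\sigma,\epsilon,\delta$ and observes one trajectory with an arbitrary initial state. The running time includes the number of tokens read. Probabilities are over the source, the trajectory and the learner's randomness.

\subsection{The bound for window laws}

\begin{theorem}\label{thm:window}
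Suppose Assumption~\ref{ass} holds, and let $M\ge1$. In time
\[
\Big(\frac{nRM}{\sigma\epsilon\delta}\Big)^{C}\Big(2+\frac{M}{\log 2n}\Big)^{C\log n/\log R}
\]
we can compute a model $q$ of length $M+1$ such that $\KL(\mathsf P_{M+1}\,\|\,q)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\subsection{The bound for next-token prediction}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $M=\lceil2\log(2n)/\epsilon\rceil$. In time
\[
\Big(\frac{nR}{\sigma\epsilon\delta}\Big)^{C}\,n^{C\log(1/\epsilon)/\log R}
\]
we can train a Transformer $\mathsf T$ with context length $M$, depth $O\big(\log(\epsilon^{-1}\log2R)\big)$ and width $\poly(n,R,1/\epsilon,1/\delta,\log(1/\sigma))$ such that, with probability at least $1-\delta$,
\[
\sup_{r\ge M}\ \EE_{Y_{0:r}}\,\KL\big(P_r\,\big\|\,\mathsf T(\cdot\mid Y_{r-M+1:r})\big)\le\epsilon .
\]
Here $Y_{0:r}$ is a fresh stationary sequence from the same source.
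\end{theorem}

The comparison is with the optimal predictor, which knows the source and the full history. By Pinsker's inequality, the expected total variation error studied in \cite{akman} is at most $\sqrt{\epsilon/2}$.

\section{Conclusion}

A single small random perturbation of a stationary source reduces the exponent of $n$ in the cost of next-token prediction from $(\log R)/\epsilon$ to $1+\log(1/\epsilon)/\log R$. The only superpolynomial factor in our bound is the constant of Theorem~\ref{thm:inverse}. Replacing $(16K^2)^\ell$ there by $\poly(n,R,K)$ would give fully polynomial training for every alphabet. It also remains open whether perturbing only the emission probabilities suffices, and whether gradient methods can attain these guarantees.

\appendix

\section{The Training Algorithm}\label{app:algorithm}

\begin{enumerate}
\item Cut the trajectory into well-separated windows. Let $\cD$ be the set of point masses on words of length at most $\ell$.
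\item For $L=2\ell,4\ell,\dots$, up to the first value with $L\ge M+1$:
\begin{enumerate}
\item Form the dictionary $\Phi$ of products of at most $6k$ tokens and members of $\cD$.
\item Select a small set of tests by Lemma~\ref{lem:fit}(ii). Fit and normalize the slices that they define.
\item Prune $\Phi$ with the constraints given by \eqref{eq:first}, obtaining dictionaries for $A$ and $B$.
\item Prune $\Phi$ with the constraints given by \eqref{eq:second}, obtaining the next $\cD$.
\end{enumerate}
\item Normalize the last fit of $\mathsf P_{M+1}$, and convert it to a Transformer by Proposition~\ref{prop:transformer}.
\end{enumerate}

\section{Proofs of the Results in Section~\ref{sec:source}}

\subsection{Auxiliary Results}

We use Auerbach's lemma, combined with the Hahn--Banach theorem, in the following form. Every $p$-dimensional subspace of $\ell^1$ has a basis of unit vectors whose coordinate functionals extend to functionals of norm one. In particular, it is the range of a projection of norm at most $p$.

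\begin{lemma}\label{lem:pencil}
Let $F(\xi)$ be a real $p\times p$ matrix polynomial of degree at most $d$, and let $b>0$. Outside a set of $\xi$ of measure at most $4p^3d^2/b$, every singular value decomposition $F(\xi)=\sum_is_iu_iv_i^\top$ satisfies
\[
|u_i^\top F'(\xi)v_j|\le b(s_i+s_j)\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
A nonzero scalar polynomial $g$ of degree at most $d_0$, with roots $z_i$, has $|g'/g|\le\sum_i|\xi-z_i|^{-1}$. Hence $|g'|>b|g|$ on a set of measure at most $2d_0^2/b$.

Now let $g$ be vector-valued, and let $\zeta$ be a standard Gaussian vector. Wherever $\|g'\|_2>b\|g\|_2$, the Gaussian variables $\langle\zeta,g'+bg\rangle$ and $\langle\zeta,g'-bg\rangle$ are positively correlated. There $|\langle\zeta,g'\rangle|>b|\langle\zeta,g\rangle|$ with probability at least $1/2$. By Fubini's theorem, $\|g'\|_2>b\|g\|_2$ on a set of measure at most $4d_0^2/b$.

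Apply this to the vector $g_l$ of all $l\times l$ minors of $F$, for $1\le l\le p$, and set $g_0=1$. Outside the stated exceptional set, for all $z>0$,
\begin{equation}\label{eq:minors}
\sum_lz^{2l}\|g_l'\|_2^2\le b^2\sum_lz^{2l}\|g_l\|_2^2=b^2\prod_l(1+z^2s_l^2).
\end{equation}
These norms are invariant under fixed orthogonal changes of basis. We may thus assume that $F$ is diagonal at the point considered. The left side of \eqref{eq:minors} is the sum of the squared derivatives of all minors of $zF$.

If $i\ne j$, the minors with rows $U\cup\{i\}$ and columns $U\cup\{j\}$, where $i,j\notin U$, contribute $z^2(F'_{ij})^2\prod_{l\ne i,j}(1+z^2s_l^2)$. If $i=j$, let $m_U$ denote the principal minors of $zF$. For $i\notin U$ we have $zF'_{ii}m_U=m'_{U\cup\{i\}}-zs_im'_U$, so
\[
z^2(F'_{ii})^2m_U^2\le(1+z^2s_i^2)\big((m'_{U\cup\{i\}})^2+(m'_U)^2\big),
\]
and we sum over $U$. In both cases \eqref{eq:minors} gives
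\[
(F'_{ij})^2\le b^2z^{-2}(1+z^2s_i^2)(1+z^2s_j^2).
\]
The infimum of the right side over $z$ is $b^2(s_i+s_j)^2$.
\end{proof}

For a function $f$ on $\YY^t$, a \emph{slice of $f$} is a function $u\mapsto\sum_{w,w'}\psi(w)f(wuw')\phi(w')$, where $\psi,\phi$ are tests. A \emph{cut} splits the positions into the first $c$ and the last $t-c$.

\begin{lemma}\label{lem:tangent}
Let $f_\xi:\YY^t\to\RR$, $t\ge2$, be a polynomial in $\xi$ of degree at most $d$. Suppose that at each cut $f_\xi\in E\otimes E'$, for spaces $E,E'$ of dimension at most $p$ that do not depend on $\xi$. Let $\xi$ have density at most $1/\sigma$.

There is $W_0=\poly(p,d,t,R,1/\sigma,1/\delta)$ such that the following holds with probability at least $1-\delta$. For every positive $s\ge\|f_\xi\|$ and every $\rho\in(0,1]$, the function $s^{-1}\partial_\xi f_\xi$ is $(\rho,W_0/\rho)$-spanned by products of at most two slices of $s^{-1}f_\xi$ and at most one token.
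\end{lemma}

\begin{proof}
At each cut, write $f_\xi$ as a matrix in Auerbach bases of $E$ and $E'$, padded with zeros to size $p\times p$. With probability at least $1-\delta$, Lemma~\ref{lem:pencil} applies at all cuts with $b=4p^3d^2t/(\sigma\delta)$. Its conclusion is invariant under scaling, so we may take $s=1$.

At the cut $c$, the singular value decomposition gives
\[
f=\sum_is_iu_i\otimes v_i,\qquad \partial f=\sum_{i,j}b_{ij}(s_i+s_j)\,u_i\otimes v_j,\qquad|b_{ij}|\le b.
\]
Here $\|u_i\|,\|v_i\|\le\sqrt p$, and each of $s_iu_i$ and $s_iv_i$ is $\sqrt p$ times a slice of $f$. Separating the terms with $s_i$ from those with $s_j$, we get $\partial f=U_c+V_c$, where
\[
U_c=\sum_{i\le p}(\text{slice})\otimes g_i,\qquad V_c=\sum_{j\le p}h_j\otimes(\text{slice}),\qquad \sum_i\|g_i\|,\ \sum_j\|h_j\|\le p^3b.
\]
Telescoping over the cuts,
\[
\partial f=V_1+\sum_{c=2}^{t-1}(U_{c-1}-U_c)+U_{t-1}.
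\]
The first and last terms are combinations of products of one token and one slice, with weight at most $p^3b$.

Consider a middle term $Z=U_{c-1}-U_c=V_c-V_{c-1}$, and expand it in the token at position $c$. The first expression writes $Z$, at the cut $c$, as a sum of terms $a\otimes g$. Here $a$ is a slice or a slice times a token, and $\sum\|g\|\le2p^3b$. The second expression writes $Z=\sum_{j\le m}h_j\otimes f_j$, with $m\le p(R+1)$ slices $f_j$ and $\sum\|h_j\|\le(R+1)p^3b$.

For $\theta>0$, take a projection of norm at most $m$ onto the span of the vectors $f_j\oplus\theta e_j$ in $\ell^1\oplus\ell^1_m$. Write the image of $g\oplus0$ as $\sum_jc_j(g)(f_j\oplus\theta e_j)$, and set $\Pi g=\sum_jc_j(g)f_j$. Then
\[
\sum_j|c_j(g)|\le m\|g\|/\theta,\qquad\|\Pi f_j-f_j\|\le m\theta.
\]
By the first expression, $(I\otimes\Pi)Z$ is a combination of the required products with weight at most $2p^3bm/\theta$. By the second, it is within $(R+1)p^3bm\theta$ of $Z$. Take $\theta=\rho/(t(R+1)p^3bm)$.
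\end{proof}

\subsection{Proof of Proposition~\ref{prop:context}}

The entropies $h_j=H(Y_j\mid Y_{0:j-1})$ decrease to a limit $h_\infty$. Given $Z_0$, the tokens before time $0$ are independent of the later ones, so $H(Y_j\mid Y_{0:j-1},Z_0)\le h_\infty$. Therefore
\[
(M+1)(h_M-h_\infty)\le\sum_{j=0}^M(h_j-h_\infty)\le I(Z_0;Y_{0:M})\le\log n.
\]
The expected divergence equals $h_M-h_{r+1}\le h_M-h_\infty$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:generic}}

Every entry, free or not, has density at most $1/\sigma$. With probability at least $1-\delta/2$, all entries are therefore at least $a:=\sigma\delta/(2n^2R)$. This proves (i).

By the Markov chain tree theorem, $\pi=\tau/Z$ with $Z=\sum_x\tau_x$. Each $\tau_x$ is a polynomial of degree $n-1$ in the entries, with nonnegative coefficients. Put $F=Z\mathsf P_t=\tau G_t\one$. Nonnegativity of the coefficients gives, with $s=2(t+n)/a$,
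\[
|\partial_iZ|,\ \|\partial_iF\|\le sZ,\qquad|\partial_i\partial_jZ|,\ \|\partial_i\partial_jF\|\le s^2Z .
\]
By the Leibniz rule, it suffices to prove (ii) for $g=\partial_iF/(sZ)$ and $h=\partial_j\partial_iF/(sZ)$. Linear combinations of polynomial weight only enlarge $W$ polynomially, and $\mathsf P_t$ is itself a slice. The cases $t\le1$ are immediate.

Condition on all the free entries but one. At each cut, $F$ and $\partial_iF$ are sums of at most $2n$ tensor products of polynomials of degree at most $t+n$ in the remaining entry. So Lemma~\ref{lem:tangent} applies to them with $p=2n(t+n+1)$. Take a union bound over $t,i,j$, with total failure probability $\delta/2$. For a polynomial $W_0\ge1$ and all $\rho$, the function $g$ is then $(\rho,W_0/\rho)$-spanned by products of at most three tokens and slices of $\mathsf P_t$. The latter are of the form $\Gamma^{\psi,\phi}_{t'}$, so the claim for $g$ follows.

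Likewise, $h$ is $(\rho/2,2W_0/\rho)$-spanned by products of at most two slices of $g$ and one token. In these products, replace $g$ by its approximation of accuracy $\rho'=\rho^2/(12W_0)$. Slicing does not increase norms, so each product changes by at most $3\rho'$, and the total change is at most $\rho/2$.

A slice of a product of tokens and slices of $\mathsf P_t$ is again such a product, with no more factors, times a scalar in $[-1,1]$. Hence $h$ is within $\rho$ of a combination of products of at most seven factors, with weight at most
\[
(2W_0/\rho)(W_0/\rho')^2=288\,W_0^5/\rho^5.\eqno\blacksquare
\]

\subsection{Proof of Lemma~\ref{lem:identities}}

For $z\in\YY$, define the matrices
\[
\Delta_z=b_{x'}\big(\one_{\{z=y\}}v-\one_{\{z=y_0\}}(v\one)\pi\big),\qquad
\Delta'_z=\big(\one_{\{z=y'\}}r-\one_{\{z=y_0\}}(\pi r)\one\big)a_x .
\]
Since $\pi b_{x'}=0$ and $a_x\one=0$, both $\sum_z\Delta_z$ and $\sum_z\Delta'_z$ annihilate $\one$ on the right and $\pi$ on the left. Moving in these directions therefore preserves both stochasticity and the stationary law.

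Identify $\Delta$ with $\sum_z\Delta_z\,z$, and similarly for $\Delta'$. Differentiating $\mathsf P=\pi(I-\mathbf T)^{-1}\one$ gives
\[
\partial_\Delta\mathsf P=A\Delta B,\qquad\partial_{\Delta'}\mathsf P=A\Delta'B,\qquad\partial_\Delta\partial_{\Delta'}\mathsf P=A\Delta'G\Delta B+A\Delta G\Delta'B .
\]
These are \eqref{eq:first} and \eqref{eq:second}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:inverse}}

Normalize $\|X\|_\lambda=1$, and let $\eta$ be the supremum in the statement. For a word $w$, write $(w^{-1}X)(z)=X(wz)$. We use the auxiliary norm $\|\cdot\|_*=\|\cdot\|_{\lambda/2}$. In it, tokens have norm at most $1/2$ and $\|\mathsf P\|_*\le2$.

\emph{Step 1: A relation forced by cancellation.} Set
\[
\chi(w)=\lambda^{|w|}\operatorname{sign}X(w),\qquad U=\sum_w\chi(w)\,w^{-1}X,\qquad\phi(u)=\sum_wX(w)\chi(wu).
\]
Then $U(\emptyset)=1$ and $\lambda^t\|U_t\|\le1$ for all $t$, so $\|U\|_*\le2$. Also $|\phi(u)|\le\lambda^{|u|}$. The product rule for quotients,
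\[
w^{-1}(XJ)=(w^{-1}X)J+\sum_{w=w'u,\ u\ne\emptyset}X(w')\,u^{-1}J,
\]
gives
\begin{equation}\label{eq:relation}
UJ+\sum_{u\ne\emptyset}\phi(u)\,u^{-1}J=\sum_w\chi(w)\,w^{-1}(XJ).
\end{equation}
The estimate used for $U$ shows that the right side has $*$-norm at most $2\|XJ\|_\lambda$.

\emph{Step 2: Prepending a token.} Put $N_y=\sum_u\phi(yu)T_u$. For $J=J[y,v]$, the sum on the left of \eqref{eq:relation} equals $-\mathcal R_y(v)B$, where
\[
\mathcal R_y(v):=(v\one)\pi N_{y_0}-vN_y .
\]
A vector in $\cV$ has the form $\sum_w\psi(w)\pi T_w$ with $|\psi(w)|\le\lambda^{|w|/2}$. Since $\sum_j\lambda^{j/2}\le2K$, every $v\in\cV$ has $|v\one|\le2K$ and $vN_y\in2K\cV$. Also $\pi\in\cV$. By homogeneity, for $s>0$ and $v\in s\cV$,
\begin{equation}\label{eq:prepend}
\mathcal R_y(v)\in8K^2s\,\cV,\qquad\big\|\mathcal R_y(v)B-U\,J[y,v]\big\|_*\le2s\eta .
\end{equation}

\emph{Step 3: Iteration.} Fix $y_1\ne y_0$ and choose any $y_2,\dots,y_\ell$. Let $v_0=\pi$ and $v_j=\mathcal R_{y_j}(v_{j-1})$, so that $v_j\in(8K^2)^j\cV$. Define
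\[
V^{(j)}=Uy_j\,Uy_{j-1}\cdots Uy_2\,U(y_1-y_0)\mathsf P,\qquad E^{(j)}=v_jB-V^{(j)}.
\]
Since $J[y_1,\pi]=(y_1-y_0)\mathsf P$, we have $\|E^{(1)}\|_*\le2\eta$. The series $V^{(j)}$ has no constant term, so $v_j\one=E^{(j)}(\emptyset)$. Hence
\[
U\,J[y_{j+1},v_j]=V^{(j+1)}+U\big(y_{j+1}E^{(j)}-E^{(j)}(\emptyset)\,y_0\mathsf P\big).
\]
With \eqref{eq:prepend}, this gives
\[
\|E^{(j+1)}\|_*\le3\|E^{(j)}\|_*+2(8K^2)^j\eta.
\]
By induction, $\|E^{(j)}\|_*\le(8K^2)^j\eta$.

\emph{Step 4: The dimension count.} Since $U(\emptyset)=\mathsf P(\emptyset)=1$, the part of $V^{(\ell)}$ of length $\ell$ is exactly $y_\ell\cdots y_2(y_1-y_0)$. As $y_2,\dots,y_\ell$ vary, we get $R^{\ell-1}$ functions of norm $2$ with disjoint supports. Each is within
\[
(2/\lambda)^\ell(8K^2)^\ell\eta=(16K^2/\lambda)^\ell\eta
\]
of the space $\{vB_\ell:v\in\RR^n\}$. If this distance were less than $2$, the approximants would be linearly independent, which is impossible because $R^{\ell-1}>n$. Thus $(16K^2/\lambda)^\ell\eta\ge2$.

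The claim for $J'$ follows by reversing words and exchanging rows with columns.\hfill$\blacksquare$

\section{Proofs of the Results in Section~\ref{sec:training}}

\subsection{Auxiliary Results}

We use the following result of Awerbuch and Kleinberg \cite{awerbuch}. Given a linear optimization oracle for a compact set in $\RR^d$, polynomially many calls find at most $d$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. We call these points a \emph{spanner}. Our sets are projections of explicit polytopes, so the oracle is a linear program.

For models $\Phi=(q_1,\dots,q_N)$ of a common length, write $\Phi c=\sum_jc_jq_j$.

\begin{lemma}\label{lem:probes}
For $\theta\in(0,1)$, we can compute in time $\poly(N,1/\theta,1/\delta)$:
\begin{itemize}
\item[(i)] a polyhedral seminorm $\hat\nu$ with $\big|\hat\nu(c)-\|\Phi c\|\big|\le\theta\|c\|_1/2$ for all $c$;
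\item[(ii)] tests $\psi_1,\dots,\psi_N$ such that, for all $c$,
\begin{equation}\label{eq:probes}
\|\Phi c\|\le8N^2\Big(\max_i|\langle\psi_i,\Phi c\rangle|+\theta\|c\|_1\Big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Sample words from $\bar q=N^{-1}\sum_jq_j$, and let $\hat\nu(c)$ be the sample mean of $|\Phi c|/\bar q$. On the unit sphere of $\ell^1_N$, each summand is at most $N$ and is $N$-Lipschitz in $c$. Apply Hoeffding's inequality on a net of mesh $\theta/(8N)$.

(ii) Let $\nu(c)=\|\Phi c\|+\theta\|c\|_1$. By (i), the norm $\hat\nu(c)+\theta\|c\|_1$ is within a factor $2$ of $\nu(c)$. Take a spanner $c^1,\dots,c^N$ of its unit ball. Then $\nu(c^i)\le2$, and every $c$ equals $\sum_ia_ic^i$ with $\|a\|_\infty\le4\nu(c)$.

Let $z_i=\Phi c^i\oplus\theta c^i$, a function on the words together with $N$ additional points. Write $z=(z_i)_i$, and put $\psi_i=z_i/\|z\|_1$ pointwise, with $0/0=0$. Summing over all points gives $\nu(c)=\sum|\langle a,z\rangle|$ and $\sum\|z\|_1\le2N$. By the Cauchy--Schwarz inequality,
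\[
\nu(c)^2\le2N\sum\frac{\langle a,z\rangle^2}{\|z\|_1}=2N\sum_ia_i\sum\psi_i\langle a,z\rangle\le8N^2\nu(c)\max_i\Big|\sum\psi_i\langle a,z\rangle\Big| .
\]
In the last sum, the words contribute $\langle\psi_i,\Phi c\rangle$ and the additional points contribute at most $\theta\|c\|_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normalize}}

Round the $N$ coefficients of $g$ to multiples of $1/(Nm)$, obtaining $\tilde g$. Let $\tilde g^{(j)}$ be its marginal on the first $j$ tokens. For $|w|=j-1$, let $p(y\mid w)$ be proportional to $\tilde g^{(j)}(wy)^+$, or uniform if these numbers all vanish. For $y\ne y_0$, put
\[
q(y\mid w)=\frac{1+\lfloor(m-R)p(y\mid w)\rfloor}{m},
\]
and give the remaining mass to $y_0$. All these probabilities are at least $1/m$, and $\|p-q\|\le4tR/m$.

Let $u=g^+$, so that $\|u-\tilde g\|\le\eta+1/m$. Nonnegative vectors satisfy $\|a\|\cdot\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|$. Replacing the conditional laws of $u$ by those of $p$, one position at a time, gives
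\[
\big\|u-\|u\|\,p\big\|\le2\sum_{j\le t}\|u^{(j)}-\tilde g^{(j)}\|\le2t(\eta+1/m).
\]
Finally, $\|g-u\|\le\eta$ and $\big|\|u\|-\mass(g)\big|\le\eta$. The triangle inequality completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:fit}}

Take the tests of Lemma~\ref{lem:probes} with $\theta=\gamma/\omega$.

\emph{Proof of (i).} By sampling, estimate each $\langle\psi_i,u\rangle$ within $\gamma$ and each $\langle\psi_i,q_j\rangle$ within $\gamma/\omega$. By linear programming, find $\hat c$ with $\|\hat c\|_1\le\omega$ for which all the estimates of $|\langle\psi_i,\Phi\hat c-u\rangle|$ are at most $3\gamma$. The coefficient vector $c$ in the hypothesis is feasible. Therefore $|\langle\psi_i,\Phi(\hat c-c)\rangle|\le8\gamma$, and \eqref{eq:probes} gives $\|\Phi(\hat c-c)\|\le80N^2\gamma$.

\emph{Proof of (ii).} Let $\psi$ be any test. The functional $c\mapsto\langle\psi,\Phi c\rangle$ is dominated by the right side of \eqref{eq:probes}. By the Hahn--Banach theorem, there is $a$ with $\|a\|_1\le8N^2$ and
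\[
\Big|\Big\langle\psi-\sum_ia_i\psi_i,\ \Phi c\Big\rangle\Big|\le8N^2\theta\|c\|_1\quad\text{for all }c.
\]
Thus $(\langle\psi,g_l\rangle)_l$ is within $24N^2\gamma$ of $\mathcal La$, where $\mathcal La:=(\langle\sum_ia_i\psi_i,g_l\rangle)_l$.

Let $\Pi$ be the orthogonal projection onto $(\ker\mathcal L)^\perp$, whose dimension is at most $p$. Draw $m=\lceil12p^2/\delta\rceil$ uniform sign vectors $\zeta^j\in\{\pm1\}^N$, and put $\Sigma=m^{-1}\sum_j\Pi\zeta^j(\Pi\zeta^j)^\top$. Then $\EE\|\Sigma-\Pi\|_F^2\le3p^2/m$, so $\Sigma\succeq\Pi/2$ with probability at least $1-\delta$. On this event,
\[
\Pi a=\sum_jw_j\Pi\zeta^j,\qquad w_j=m^{-1}\langle\Pi\zeta^j,\Sigma^{-1}\Pi a\rangle,\qquad\|w\|_1\le\sqrt m\,\|w\|_2\le\sqrt2\,\|a\|_2 .
\]
Output $\phi_0=1$ and $\phi_j=\frac12\big(1+N^{-1}\sum_i\zeta_i^j\psi_i\big)$ for $j\le m$. Since $\sum_i\zeta^j_i\psi_i=N(2\phi_j-\phi_0)$, the weight needed is at most $48N^3$.\hfill$\blacksquare$

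\subsection{Proof of Lemma~\ref{lem:prune}}

Take as variables the coefficients of $X$ and the coefficients $z=(z_i)_{i\le I}\in\RR^d$ of the combinations $\cE z_i$ that approximate $J_i'XJ_i$. Note that $2\|X_t^-\|=\|X_t\|-\mass(X_t)$. Hence each admissibility condition is a weight bound, a linear inequality, or an upper bound on a sum of $\ell^1$ norms of explicit combinations of models plus a linear term.

By Lemma~\ref{lem:probes}(i), replace these norms by polyhedral ones, with total error at most $\beta$ in each condition, and replace the threshold $\beta$ by $2\beta$. This defines a polytope. Every $\beta$-admissible $X$ belongs to it together with some $z$. Every point of it satisfies the original conditions with $3\beta$.

Take a spanner $z^1,z^2,\dots$ of the projection of this polytope onto the $z$-coordinates, and let $X^j$ be the series that accompanies $z^j$. Let $(X,z)$ be in the polytope, and write $z=\sum_ja_jz^j$ with $|a_j|\le2$. For every $i$,
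\[
\Big\|J_i'\Big(X-\sum_ja_jX^j\Big)J_i\Big\|_\lambda\le3\beta(1+2d)\le9d\beta.
\]
By \eqref{eq:stable}, $X$ is within $9d\Lambda\beta$ of $\sum_ja_jX^j$.

Finally, normalize every $X^j_t$ by Lemma~\ref{lem:normalize}, with $m=\lceil(H+1)R/\beta\rceil$. This adds an error of at most $2d\cdot10(H+1)\cdot4\beta$. The resulting weight is at most $2d\cdot2(H+1)$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:stage}}

Put $\lambda=\alpha^{1/L}$ and $H=kL$, so that $\lambda^H=\alpha^k$. Below, $c$ denotes an absolute constant that may grow from line to line and \emph{does not depend on $k$}. We fix $k$ at the end, and then choose $C$. By \eqref{eq:alpha}, each of the finitely many polynomials in $n,R,L_*,W,1/\delta$ that we meet is then at most $1/\alpha$, even if its degree depends on $k$. In particular, $K\le L+1$ is such a quantity.

All the true series below have parts of length $t$ of norm at most $\poly(n,R,t)$. Truncating them at length $H$ therefore costs at most $\alpha^{k-c}$ in $\|\cdot\|_\lambda$. The failure probability is divided equally among the polynomially many subroutine calls.

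\emph{Step 1: Error reduction.} Let $\hat G$ be an entrywise approximation of $G$ by the input dictionary, with accuracy $\alpha$ in $\|\cdot\|_{\lambda^2}$. For matrices of series, use the submultiplicative norm $\max_x\sum_{x'}\|(\cdot)_{xx'}\|_{\lambda^2}$. The residual
\[
E=I-(I-\mathbf T)\hat G=(I-\mathbf T)(G-\hat G)
\]
has norm at most $2n\alpha$. Since $G=\hat G+GE$,
\[
G=\hat G\,(I+E+\dots+E^{3k-1})+GE^{3k}.
\]
At every length $t\le H$, the last term has norm at most
\[
K(2n\alpha)^{3k}\lambda^{-2H}=K(2n)^{3k}\alpha^k\le\alpha^{k-1}.
\]
Let $\Phi$ be the set of products, of length at most $H$, of at most $6k$ tokens and input models. Its size is polynomial. We have shown that, for $t\le H$, the entries of $G_t$, $A_t$ and $B_t$ and all the $\Gamma_t^{\psi,\phi}$ are $(\alpha^{k-c},\alpha^{-ck})$-spanned by $\Phi$. The learner can form $\Phi$ without knowing $\hat G$ or $\mathbf T$.

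\emph{Step 2: Learning the slices.} For each $j\le H$, apply Lemma~\ref{lem:fit}(ii) to the $2n$ entries of $A_j$ and $B_j$. Let $\Psi$ be the set of all the resulting tests, including the constant test on the empty word. For every test $\psi$ of length at most $H$, the vectors $v(\psi)$ and $r(\psi)$ are $(\alpha^{k-c},\alpha^{-c})$-spanned by those of $\Psi$.

For $\psi,\phi\in\Psi$ and $t\le H$, fit $\Gamma^{\psi,\phi}_t$ by Lemma~\ref{lem:fit}(i), with error at most $\alpha^{k-c}$. This includes $\mathsf P_t$ and so proves (ii). Normalize the fits, and let $\cS$ consist of the resulting models and the tokens. By bilinearity, every factor in Proposition~\ref{prop:generic}(ii) is $(\alpha^{k-c},\alpha^{-c})$-spanned by $\cS$.

Let $\cE_1$ be the set of products of at most seven members of $\cS$. Apply Proposition~\ref{prop:generic} with $\rho=\alpha^{k/6}$, and replace each factor by its approximation. The error is at most $\rho+(W/\rho)^5\alpha^{k-c}$. Hence
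\begin{equation}\label{eq:spanned}
\partial_\Delta\mathsf P,\ \ \partial_{\Delta'}\mathsf P,\ \ \partial_\Delta\partial_{\Delta'}\mathsf P\quad\text{are }(\alpha^{k/6-c},\alpha^{-ck})\text{-spanned by }\cE_1\text{ in }\|\cdot\|_\lambda
\end{equation}
for all the directions of Lemma~\ref{lem:identities}.

\emph{Step 3: Stability with finitely many multipliers.} List the series $J[y,v(\psi)]$, for $y\in\YY$ and $\psi\in\Psi$, as $J_i$. Let $\hat J_i$ be obtained by substituting the fitted slices in \eqref{eq:J}, so that $\|\hat J_i-J_i\|_\lambda\le\alpha^{k-c}$. Define $J_i'$ and $\hat J_i'$ similarly.

The series $J[y,v]$ is linear in $v$ and has norm at most $2K\|v\|_1$. In a vector $v\in\cV$, the terms with $j>H$ have total norm at most $2K\alpha^{k/2}$. So every $J[y,v]$ with $v\in\cV$ is $(\alpha^{k/2-c},\alpha^{-c})$-spanned by the $\hat J_i$.

Since $L\ge\ell$, we have $\lambda^{-\ell}\le1/\alpha$. By \eqref{eq:alpha}, the constant in Theorem~\ref{thm:inverse} is then at most $\alpha^{-2}$. That theorem gives
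\[
\|X\|_\lambda\le\alpha^{-c}\max_i\|X\hat J_i\|_\lambda+\alpha^{k/2-c}\|X\|_\lambda .
\]
For large $k$, the last term can be absorbed. The same argument applies on the left. Thus \eqref{eq:stable} holds with $\Lambda=\alpha^{-c}$ for each of the three families
\[
(1,\hat J_i),\qquad(\hat J_i',1),\qquad(\hat J'_j,\hat J_i).
\]

\emph{Step 4: Dictionaries for $A$ and $B$.} By \eqref{eq:first},
\[
A_xJ_i=\partial_\Delta\mathsf P+\pi_x\mathsf PJ_i,
\]
where $A_x$ is the entry of $A$ at the state $x$. By \eqref{eq:spanned} and Step 2, this series is $(\alpha^{k/6-c},\alpha^{-ck})$-spanned by $\cE_1$. Moreover, $A_x$ is nonnegative and has mass at most one at each length. Its approximation by $\Phi$ from Step 1 is therefore $\alpha^{k/6-c}$-admissible for the first family, with $\omega=\alpha^{-ck}$.

Lemma~\ref{lem:prune} returns a dictionary by which all entries of $A$ are $(\alpha^{k/6-c},\alpha^{-1})$-spanned. The second family gives such a dictionary for $B$. Let $\cE_2$ be the set of products of at most seven members of these two dictionaries and of $\cS$.

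\emph{Step 5: The dictionary for $G$.} We have $G_{xx'}=a_xGb_{x'}+A_{x'}+\pi_{x'}B_x-\pi_{x'}\mathsf P$. By \eqref{eq:second},
\[
J'_jG_{xx'}J_i=\partial_\Delta\partial_{\Delta'}\mathsf P-(Ab_{x'})\,\Theta\,(a_xB)+J_j'\big(A_{x'}+\pi_{x'}B_x-\pi_{x'}\mathsf P\big)J_i .
\]
The first term is covered by \eqref{eq:spanned}. The others expand into a bounded number of products of at most five factors. Each factor is a token, a fitted slice, or an entry of $A$ or $B$. Hence the left side is $(\alpha^{k/6-c},\alpha^{-ck})$-spanned by $\cE_2$.

As in Step 4, Lemma~\ref{lem:prune} with the third family returns a dictionary by which every entry of $G$ is $(\alpha^{k/6-c},\alpha^{-1})$-spanned. Choose $k\ge6(c+1)$. This dictionary is then good at scale $L$.

\emph{Step 6: Size and time.} The number of tests in Lemma~\ref{lem:fit}(ii) and the size bound in Lemma~\ref{lem:prune} depend on neither $|\Phi|$ nor $\alpha$. The sizes of $\Psi$, $\cS$, $\cE_1$, $\cE_2$ and the output are therefore bounded by a fixed polynomial in $n,R,L_*,1/\delta$. Let $D$ be this polynomial, enlarged so that $D\ge2nR^2$. All weights and inverse tolerances are at most $\alpha^{-O(k)}$, so the time is $\poly(1/\alpha)$.\hfill$\blacksquare$

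\section{Proofs of the Results in Sections~\ref{sec:transformer} and \ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:transformer}}

Fix the input $w=y_1\cdots y_M$. The \emph{table} of a dictionary lists the vectors $q'(\cdot\mid y_s\cdots y_{t-1})$ for all its models $q'$ and all applicable $s\le t\le M+1$.

By the proof of Lemma~\ref{lem:normalize}, the table of one stage is obtained from the tokens and the preceding table. The operations are iterated multiplication, a linear combination with fixed rational coefficients, a positive part, a division and a rounding. All coefficients and table entries have $O(\log(1/\alpha))$ bits. In particular, every model used in training can be evaluated in polynomial time.

These operations have uniform threshold circuits of constant depth and polynomial size \cite{hesse}. Hence a threshold circuit of depth $O(S)$ and of the stated size computes, from the one-hot encoding of $w$, the indicators of the events $q(y\mid w)=j/m$.

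Embed the token $y$ at position $i$ as the basis vector $e_{(i,y)}$. In the first layer, take $W_W=W_Q=W_K=0$ and $W_V=MI$. Every position then holds the one-hot encoding of $w$. In the later layers, take $W_V=0$. For an integer $z$,
\[
\one_{\{z\ge1\}}=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1),
\]
so each layer simulates one level of the circuit. Finally, give the indicator of $q(y\mid w)=j/m$ the weight $\log(j/m)$ in the logit of $y$. The softmax of these logits is $q(\cdot\mid w)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:window}}

Let $t=M+1$. Let $S\ge1$ be the least integer with $L_*:=2^S\ell\ge t$, so that $L_*\le2\max\{t,\ell\}$. Apply Proposition~\ref{prop:generic} with $H=kL_*$ and failure probability $\delta/3$. Put
\[
K_*=4+\frac{2t}{\log2n},\qquad m=\Big\lceil\Big(\frac{100\,t^2R}{\epsilon}\Big)^2\Big\rceil,\qquad\frac1\alpha=\Big(\frac{nRt}{\sigma\epsilon\delta}\Big)^{C'}(16K_*^2)^\ell,
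\]
where $C'$ is a large absolute constant. Then $\alpha\le\min\{2^{-\ell},1/(2n),1/m\}$. At every scale $L\le L_*$,
\[
K\le1+\frac{L}{\log(1/\alpha)}\le K_*.
\]
Thus \eqref{eq:alpha} holds with failure probability $\delta/(3S)$ per stage.

All transition probabilities are at least $1/W$. From any state, the chain is therefore within $(1-1/W)^g$ of $\pi$ in total variation after $g$ steps. We need $N_0=\poly(1/\alpha)$ windows. If each is preceded by a gap of length $\lceil W\log(3N_0/\delta)\rceil$, they can be coupled with independent stationary windows, except with probability $\delta/3$.

The initial dictionary has at most $2R^\ell\le D$ members. With $\lambda=\alpha^{1/\ell}\le1/2$, it spans every entry of $G$ with error at most $\lambda^{\ell+1}/(1-\lambda)\le\alpha$ and weight at most $\ell+1$. So it is good at scale $\ell$. After $S$ applications of Proposition~\ref{prop:stage}, we have a combination of models within $\alpha$ of $\mathsf P_t$. Let $q$ be its normalization with grid size $m$. Then
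\[
\|\mathsf P_t-q\|\le2\alpha+10(t+1)(\alpha+R/m)\le40tR/m .
\]
We have $q\ge m^{-t}$ pointwise, and $z\log z\le(z-1)(1+\log z)$ for $z\ge1$. Therefore
\[
\KL(\mathsf P_t\,\|\,q)\le(1+t\log m)\,\|\mathsf P_t-q\|\le80t^2R/\sqrt m\le\epsilon .
\]
The time is $\poly(1/\alpha)$, which has the stated form because $\ell\le2+\log n/\log R$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:window} with accuracy $\epsilon/2$, and convert $q$ to a Transformer by Proposition~\ref{prop:transformer}. For $r\ge M$,
\[
\EE\,\KL\big(P_r\,\|\,\mathsf T(\cdot\mid Y_{r-M+1:r})\big)=\EE\,\KL(P_r\,\|\,P_r^M)+\EE\,\KL\big(P_r^M\,\|\,q(\cdot\mid Y_{r-M+1:r})\big).
\]
The first term is at most $\epsilon/2$ by Proposition~\ref{prop:context}. By stationarity and the chain rule, the second is at most $\KL(\mathsf P_{M+1}\,\|\,q)\le\epsilon/2$.

Since $2+M/\log2n=O(1/\epsilon)$, the second factor in the time bound of Theorem~\ref{thm:window} is
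\[
(1/\epsilon)^{O(\log n/\log R)}=n^{O(\log(1/\epsilon)/\log R)}.
\]
Since $\ell\ge\log(2n)/\log R$, we have $2^S=O(\epsilon^{-1}\log2R)$, which gives the depth. The width is polynomial in $D$, $m$ and $\log(1/\alpha)$, and each of these is polynomial in $n,R,1/\epsilon,1/\delta$ and $\log(1/\sigma)$.\hfill$\blacksquare$

\end{document}
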